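\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\FD}{FD}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bth}{\bm{\theta}}

\title{A Short Analysis of Federated Sketch Contextual Linear Bandits\\ via Two Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

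\begin{document}
\maketitle

\begin{abstract}
In federated linear bandits with sketching, each agent acts on a covariance matrix that is both compressed and out of date. Yang, Xie, Liu and Lian stated regret, communication and computation bounds for an algorithm of this kind, FSCLB. Their analysis uses two systems of doubling epochs, a restriction on the order in which agents act, and an elliptical potential lemma. This paper gives a proof that needs none of these. We assign one weight to each upload, a ratio of two determinants, and obtain both the communication bound and the regret bound from the same two telescoping sums. The only imported result is the standard self-normalized martingale inequality. The printed theorem needs two corrections, which we show by examples to be necessary: an index in the definition of the spectral error $\varepsilon_l$, and one term of the confidence radius when the regularizer exceeds $1$. With these corrections we prove every assertion of the theorem, with its constants and with a better dependence on $\varepsilon_l$.
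\end{abstract}

\section{Introduction}
In a contextual linear bandit, a learner repeatedly picks a vector in $\mathbb{R}^d$ and observes a noisy linear function of it. Optimistic algorithms choose actions using the covariance matrix of the past actions \cite{OFUL}. In the federated version, $M$ agents pool their observations through a server. An agent running FedLinUCB \cite{FedLinUCB} contacts the server when its unsent data would multiply the determinant of its matrix by more than $1+\alpha$.

Full covariance matrices are expensive to send when $d$ is large. The algorithm FSCLB of Yang, Xie, Liu and Lian \cite{FSCLB} replaces them by sketches with $l<d$ rows, both at the agents and at the server. Their main result, \cite[Theorem 5.1]{FSCLB}, bounds its regret, its number of communications and its total costs.

The difficulty in the analysis is staleness. While one agent waits, the others may enlarge the server matrix by an arbitrary factor, and the waiting agent then overestimates the value of its own data. Following \cite{FedLinUCB}, the proof in \cite{FSCLB} deals with this twice. For communication, it splits time into epochs in which the server determinant doubles. For regret, it assumes that only one agent acts between consecutive communications, introduces a second system of epochs, and passes to the elliptical potential of a centralized learner.

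In this paper we deal with staleness once. Our contributions are as follows.

\smallskip\noindent\textbf{Proof framework.}

1) \textit{One weight per upload.} Let $a_j$ be the relative determinant gain of upload $j$, as measured by its sender. Let $p_j\in(0,1]$ be the determinant of the sender's old matrix divided by that of its new one, and let $\Phi$ be the total growth of the server's log-determinant. Then
\[
\sum_j p_ja_j\le\Phi,\qquad \sum_j(1-p_j)\le M\Phi .
\]
The first sum telescopes along the server's history, and the second along each agent's history.

2) \textit{Communication and regret by averaging.} A triggered upload has $a_j>\alpha$, so $1\le(1-p_j)+p_ja_j/\alpha$. Summing counts the communications. The rounds in an upload satisfy two immediate regret bounds, and averaging these with weights $p_j$ and $1-p_j$ gives the total regret.

3) \textit{One account for all sketch errors.} We treat local and server truncations together, using the known mergeability of Frequent Directions \cite{FD}. Their total then has no factor for the number of communications.

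\smallskip\noindent\textbf{Theoretical analysis.} Theorem~\ref{thm:main} is the theorem of \cite{FSCLB}, for agents and decision sets chosen adaptively in any order. Table~\ref{tab:compare} compares the two proofs. The abstract of \cite{FSCLB} announces a rate without the term $d\ln(1+\varepsilon_l)$ that appears in the theorem. A short supplement to our argument gives that rate too (Theorem~\ref{thm:rate}).

\smallskip\noindent\textbf{Corrections.} Read literally, the theorem of \cite{FSCLB} is false, and we change it in two places. We define $\varepsilon_l$ by the usual spectral tail \eqref{eq:eps}, as the Frequent Directions guarantee quoted there requires. In the radius \eqref{eq:radius} we replace $\sqrt{\Delta/\lambda}$ by $\sqrt{\Delta/\min\{\lambda,1\}}$, which leaves the algorithm unchanged for every regularizer $\lambda\le1$. Section~\ref{sec:examples} shows that neither correction can be omitted.

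\begin{table}[ht]
\centering
\caption{Summary of the two proofs. $B$ is the number of communications.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{FSCLB} & This paper\\
\midrule
Communication & epochs of the server matrix & Lemma~\ref{lem:key}\\
Regret, silent rounds & one active agent, elliptical potential & Lemma~\ref{lem:key}\\
Regret, communicating rounds & epochs of the centralized matrix & Lemma~\ref{lem:key}\\
Total truncation & two estimates, giving $(B+1)\lambda\varepsilon_l$ & one estimate, giving $\lambda\varepsilon_l$\\
Noise at the server & all noise minus unsent noise & the same\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Federated contextual linear bandits.} Determinant tests for rare policy updates appear in \cite{OFUL}. They were used for synchronous communication in \cite{DisLinUCB} and for asynchronous communication in \cite{Async,FedLinUCB}. The work closest to ours, apart from \cite{FSCLB}, is that of He, Wang, Min and Gu \cite{FedLinUCB}, whose analysis was later adapted to finite action sets \cite{Fan} and to reinforcement learning \cite{Min}. We take two ideas from it. One is to compare a sender's gain with the server's gain through the determinant inequality in Lemma~\ref{lem:det}(ii), which they apply inside each epoch. The other is to write the server's noise as the total noise minus the unsent noise. What we add is the weighting in Lemma~\ref{lem:key} and its use for both bounds.

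\smallskip\noindent\textbf{Sketch bandits.} The tail bound and mergeability of Frequent Directions (FD) are proved in \cite[Sections 2.1 and 3.1]{FD}. Kuzborskij, Cella and Cesa-Bianchi \cite{SOFUL} applied FD to linear bandits and bounded the log-determinant in terms of $l$ and $\varepsilon_l$. Chen et al.\ \cite{SCFD} used Spectral Compensation Frequent Directions (SCFD), which restores monotonicity by adding the truncated amount back as a multiple of the identity. Their regret bound is the single-agent precedent for Theorem~\ref{thm:rate}. Lemma~\ref{lem:sketch} collects arguments from these three papers, and we claim no novelty for it. Heavy spectral tails can make sketched algorithms incur linear regret; \cite{Wen,Cluster} propose different algorithms to avoid this.

\section{Preliminaries}
\subsection{Notation and Definition}
For a symmetric matrix $\bA$, let $\lambda_i(\bA)$ be its $i$-th largest eigenvalue, and let $\bA_+$ be obtained by replacing its negative eigenvalues by zero. We write $\preceq$ for the positive semidefinite order and $\|\bx\|_{\bA}^2=\bx^\top\bA\bx$. The parameters are a sketch size $1\le l<d$, numbers $\alpha,\lambda>0$, and $\delta\in(0,1)$. As in \cite{FSCLB}, asymptotic notation treats $\lambda$ and the bounds $R,S,L$ below as constants, and $\widetilde O$ hides logarithms.

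\subsection{Problem Setting}
\noindent\textbf{Federated contextual bandits.} In round $t\in[T]$, the environment selects an agent $m_t\in[M]$ and a decision set $D_t\subset\mathbb{R}^d$, possibly depending on the past. The agent plays $\bx_t\in D_t$ and observes $r_t=\langle\bx_t,\bth^*\rangle+\eta_t$. Let $\mathcal F_{t-1}$ be the history just before $r_t$ is drawn, including $m_t$, $D_t$ and $\bx_t$.

\begin{assumption}
For all $t$ and all $s\in\mathbb{R}$, $\mathbb{E}[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{R^2s^2/2}$.
\end{assumption}
\begin{assumption}
The vector $\bth^*$ has Euclidean norm at most $S$, and every available action has Euclidean norm at most $L$.
\end{assumption}

Performance is measured by
\[
\Reg(T)=\sum_{t=1}^T\max_{\bx\in D_t}\langle\bx-\bx_t,\bth^*\rangle .
\]
Each summand is at most $2SL$. Throughout, we abbreviate
\[
z=TL^2/\lambda .
\]

\noindent\textbf{Communication model.} A communication consists of one upload by the active agent, followed by one download to that agent. We write $B$ for the number of communications. The communication cost is the total number of scalars sent.

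\smallskip\noindent\textbf{Sketch.} We describe a sketch $\bm{S}\in\mathbb{R}^{l\times d}$ by its Gram matrix $\bQ=\bm{S}^\top\bm{S}$. Stacking sketches adds their Gram matrices, and FD truncation is the map
\[
\FD(\bA)=(\bA-\lambda_l(\bA)\bI)_+ ,
\]
whose values have rank less than $l$. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\sum_{t\le T}\bx_t\bx_t^\top$, the spectral error is
\begin{equation}\label{eq:eps}
\varepsilon_l=\min_{0\le k<l}\frac{\lambda_{k+1}+\dots+\lambda_d}{\lambda(l-k)} .
\end{equation}
The formula printed in \cite{FSCLB}, taken from \cite{SOFUL}, starts the sum at $\lambda_{d-k}$. Both papers invoke the bound of \cite{FD}, in which it starts at $\lambda_{k+1}$.

\section{Algorithm}
This section restates FSCLB \cite[Algorithms 1 and 2]{FSCLB} in Gram matrix notation.

\subsection{SCFD and Double Sketch}
The server stores a sketch $\bQ$, a total truncation $\Delta$ and a vector $\bb$. These determine
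\[
\bV=(\lambda+\Delta)\bI+\bQ,\qquad \hat\bth=\bV^{-1}\bb .
\]
Agent $m$ holds its last download $(\bV_m,\hat\bth_m,\Delta_m)$ and a buffer $(\bQ_m^{loc},\rho_m,\bb_m)$ of unsent data.

\begin{algorithm}[ht]
\caption{Federated Sketch Contextual Linear Bandits \cite{FSCLB}}
\label{alg}
\begin{algorithmic}[1]
\STATE Set all sketches, truncations and vectors to zero, so that $\bV=\bV_m=\lambda\bI$
\FOR{$t=1,\dots,T$, with $m=m_t$}
\STATE Play $\bx_t\in\arg\max_{\bx\in D_t}\{\langle\hat\bth_m,\bx\rangle+\beta(\Delta_m)\|\bx\|_{\bV_m^{-1}}\}$ and observe $r_t$
\STATE $\bA\gets\bQ_m^{loc}+\bx_t\bx_t^\top$, \ $\bQ_m^{loc}\gets\FD(\bA)$, \ $\rho_m\gets\rho_m+\lambda_l(\bA)$, \ $\bb_m\gets\bb_m+r_t\bx_t$
\IF{$\det(\bV_m+\bQ_m^{loc}+\rho_m\bI)>(1+\alpha)\det\bV_m$}
\STATE $\bA\gets\bQ+\bQ_m^{loc}$, \ $\bQ\gets\FD(\bA)$, \ $\Delta\gets\Delta+\rho_m+\lambda_l(\bA)$, \ $\bb\gets\bb+\bb_m$
\STATE Empty the buffer and set $(\bV_m,\hat\bth_m,\Delta_m)\gets(\bV,\hat\bth,\Delta)$
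\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\widetilde M=\sqrt{1+M\alpha}+M\sqrt{2\alpha}$ and $\widetilde\alpha=\min\{\alpha,1\}$, the radius is
\begin{equation}\label{eq:radius}
\beta(\Delta)=\widetilde M\left(R\sqrt{d\ln\frac{1+z/\widetilde\alpha}{\delta}}+\sqrt\lambda S\right)+\left(\sqrt\lambda+\sqrt{\frac{\Delta}{\min\{\lambda,1\}}}\right)S .
\end{equation}
We need this radius to be valid only when
\begin{equation}\label{eq:long}
z>16(1+M\alpha)\ln(1+z),
\end{equation}
since otherwise every policy satisfies the regret bound.

\begin{lemma}\label{lem:conf}
Assume \eqref{eq:long}. With probability at least $1-\delta$, the server state satisfies $\|\hat\bth-\bth^*\|_{\bV}\le\beta(\Delta)$ initially and at the end of every round.
\end{lemma}

\subsection{Computation and Communication}\label{sec:cost}
Sketches are stored and sent as $l\times d$ factors, so a communication carries $O(ld)$ scalars. Lines 4 and 6 each take one thin SVD with at most $2l$ rows, at cost $O(l^2d)$. If $l<0.4d$, the determinant in line 5 is read off from another such SVD. Otherwise it is computed directly, at cost $O(d^3)=O(l^2d)$. The inverse is kept in the factored form
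\[
\bV^{-1}=(\lambda+\Delta)^{-1}(\bI-\bm{S}^\top\bm{H}\bm{S}),\qquad \bm{H}=(\bm{S}\bm{S}^\top+(\lambda+\Delta)\bI)^{-1},
\]
where $\bm H$ is diagonal, and is applied to a vector in time $O(ld)$. A round therefore costs $O(l^2d)$, including any work at the server. As in \cite{FSCLB}, we do not count the maximization over $D_t$, which costs $O(ld)$ per action.

\section{Regret Analysis}
\begin{theorem}[{\cite[Theorem 5.1]{FSCLB}}, with \eqref{eq:eps} and \eqref{eq:radius}]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le2dSLM\ln(1+TL^2/\lambda)+2\bar\beta\sqrt{2(1+M\alpha)}\,\widetilde f(l,T),
\]
where
\[
\widetilde f(l,T)=\sqrt{2lT\ln\Big(1+\frac{TL^2}{l\lambda}\Big)+2dT\ln(1+\varepsilon_l)},
\]
\[
\bar\beta=\beta(\lambda\varepsilon_l)=\widetilde O\big((1+M\sqrt\alpha)\sqrt d+\sqrt{\varepsilon_l}\big).
\]
On every run,
\[
B\le d(M+1/\alpha)\ln\left((1+\varepsilon_l)\Big(1+\frac{TL^2}{\lambda d}\Big)\right),
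\]
the computation cost is $O(l^2dT)$, and the communication cost is
\[
O\big(ld^2(M+1/\alpha)\log((1+\varepsilon_l)T)\big).
\]
\end{theorem}

Each bound implies its counterpart in \cite{FSCLB}. There, the term $\sqrt{\varepsilon_l}$ in $\bar\beta$ is $\sqrt{(M+1/\alpha)d\varepsilon_l}$, the bound on $B$ is twice as large, and the computation bound is $O(\min\{2l,d\}^2dT)$ plus a server term. If $l$ exceeds the dimension of the span of the played actions, then $\varepsilon_l=0$, and $\alpha=1/M^2$ makes the leading term of the regret $\widetilde O(\sqrt{ldT})$.

The next statement is a supplement and is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rate}
Let $\Gamma'=l\ln(1+z/l)+3l\ln(1+\varepsilon_l)$. With probability at least $1-\delta$,
\[
\Reg(T)\le2SLM\Gamma'+4\bar\beta\sqrt{(1+M\alpha)T\Gamma'} .
\]
\end{theorem}

For $\alpha=1/M^2$ this is $\widetilde O(Ml+(\sqrt d+\sqrt{\varepsilon_l})\sqrt{lT})$. It gives the rate $\widetilde O((\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT})$ announced in \cite{FSCLB}, where the additive term logarithmic in $T$ is suppressed. All proofs are in the Appendix.

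\section{Examples}\label{sec:examples}
Two instances show that the corrections are needed. In both, $M=\alpha=S=L=1$, the noise is zero, $R$ and $\delta$ are fixed, and $T\to\infty$. The $\bm e_i$ are the standard basis vectors.

\subsection{Spectral Error}
Take $\lambda=1$, $d=2$, $l=1$ and $\bth^*=(4/5,3/5)$. Offer $\{\bm e_2\}$ in round 1 and $\{\bm e_1,\bm e_2\}$ afterwards. All sketches vanish, so $\bV$ is a multiple of $\bI$ and the two actions have equal bonuses. Round 1 triggers a communication. From then on $\hat\bth$ is a positive multiple of $\bm e_2$, so $\bm e_2$ is always played and the regret is $(T-1)/5$. The printed definition gives $\varepsilon_l=\lambda_2/\lambda=0$, and would yield the bound $\widetilde O(\sqrt T)$.

\subsection{Confidence Radius}
Use the printed radius, with $\sqrt{\Delta/\lambda}$. Take $\lambda=4$, $d=3$, $l=2$, $\bth^*=(4/5,3/5,0)$, $T$ even and $n=\lceil\sqrt T\rceil$. Offer $\{\bm e_3\}$ for $n$ rounds, then $\{\bm e_2\}$ through round $T/2$, and then $\{\bm e_1,\bm e_2\}$. We use \eqref{eq:inv} and \eqref{eq:silent} from the Appendix, which hold for any radius.

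Consider a round $t>T/2$ before which $\bm e_1$ has not been played. All matrices are diagonal. Let $N$ be the number of uploaded copies of $\bm e_2$. By \eqref{eq:inv}, $2\Delta\le\tr\bE\le\Delta+n$, so $\Delta\le n$ and $\bV_{22}\le N+n+4$. By \eqref{eq:silent}, at most $\bV_{22}$ copies of $\bm e_2$ are unsent. Hence $N\ge T/4-n-2\ge n$ for large $T$, and the uploaded covariance is $\mathrm{diag}(0,N,n)$. It is at most $\bQ+\Delta\bI$ with $\rank\bQ\le1$, which forces $\Delta=n$.

Uniformly in $t$, the optimistic value of $\bm e_1$ is therefore
\[
\frac{\sqrt n/2+O(\sqrt{\ln T})}{\sqrt{n+4}}=\frac12+o(1),
\]
while that of $\bm e_2$ is at least $\frac35N/(N+n+4)=\frac35-o(1)$. By induction $\bm e_1$ is never played, and the regret is $T/10$. But \eqref{eq:eps} gives $\varepsilon_l\le n/4$, so the claimed bound is $\widetilde O(T^{3/4})$.

\section{Conclusion}
We proved the regret, communication and computation bounds of FSCLB, after two necessary corrections to their statement. Weighting each upload by a determinant ratio separates its contribution into a gain for the server and a loss from staleness, and both parts telescope. This replaces the epoch arguments and the elliptical potential lemma, and it places no restriction on the order of the agents.

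\begin{thebibliography}{99}
\bibitem{OFUL} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{FedLinUCB} J. He, T. Wang, Y. Min and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. \emph{NeurIPS}, 2022. arXiv:2207.03106.
\bibitem{FSCLB} H. Yang, H. Xie, X. Liu and D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.
\bibitem{FD} M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 2016. Section numbers refer to arXiv:1501.01711.
\bibitem{DisLinUCB} Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. \emph{ICLR}, 2020. arXiv:1904.06309.
\bibitem{Async} C. Li and H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. \emph{AISTATS}, 2022. arXiv:2110.01463.
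\bibitem{Fan} L. Fan, R. Zhou, C. Tian and C. Shen. Federated linear bandits with finite adversarial actions. arXiv:2311.00973, 2023.
\bibitem{Min} Y. Min, J. He, T. Wang and Q. Gu. Cooperative multi-agent reinforcement learning: asynchronous communication and linear function approximation. arXiv:2305.06446, 2023.
\bibitem{SOFUL} I. Kuzborskij, L. Cella and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. \emph{AISTATS}, 2019. arXiv:1809.11033.
\bibitem{SCFD} C. Chen, L. Luo, W. Zhang, Y. Yu and Y. Lian. Efficient and robust high-dimensional linear contextual bandits. \emph{IJCAI}, pages 4259--4265, 2020.
\bibitem{Wen} D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang and Z. Wei. Revisiting matrix sketching in linear bandits: achieving sublinear regret via dyadic block sketching. \emph{ICLR}, 2026. arXiv:2410.10258.
\bibitem{Cluster} H. Yang, H. Xie and D. Lian. Efficient linear bandits via cluster-aware sketching. arXiv:2609.27594, 2026.
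\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Notation in Proof}
For a set $P$ of rounds, put
\[
\bG_P=\sum_{t\in P}\bx_t\bx_t^\top,\qquad \by_P=\sum_{t\in P}\eta_t\bx_t .
\]
For the analysis only, let each agent execute lines 6--7 once more after round $T$. This changes no action. There are now $B+M$ uploads, and the sets $P_j$ of rounds that they carry partition $[T]$. We call these sets \emph{blocks}; the $M$ final ones may be empty.

For block $j$, let $\bU_j$ be the matrix $\bV_m$ that its agent uses throughout the block, and let $\bC_j$ be the value of $\bQ_m^{loc}+\rho_m\bI$ at its upload. Let $\bV_j^-$ and $\bV_j^+$ be the server matrices just before and just after that upload. Finally, let $\Phi=\ln\det(\bV^{fin}/\lambda)$, where $\bV^{fin}$ is the server matrix after all uploads.

\subsection{Technical Lemmas}
Both lemmas in this section are known.

\begin{lemma}\label{lem:det}
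Let $0\prec\bU\preceq\bV$, $\bC\succeq0$ and $\tau=\tr(\bU^{-1}\bC)$. Then
\begin{enumerate}
\item[(i)] $1+\tau\le\det(\bU+\bC)/\det\bU\le e^\tau$ and $\bC\preceq\tau\bU$;
\item[(ii)] $\det(\bU+\bC)-\det\bU\le\det(\bV+\bC)-\det\bV$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalues $c_i\ge0$ of $\bU^{-1}\bC$ sum to $\tau$, and the determinant ratio is $\prod_i(1+c_i)$. This gives (i).

The eigenvalues of $\bU^{-1}\bV$ are at least $1$, so none exceeds their product. Thus $\bV\preceq(\det\bV/\det\bU)\bU$, or equivalently $(\det\bU)\bU^{-1}\preceq(\det\bV)\bV^{-1}$. Apply this to $\bU+s\bC\preceq\bV+s\bC$. It shows that
\[
\tfrac{d}{ds}\det(\bU+s\bC)=\det(\bU+s\bC)\tr\big((\bU+s\bC)^{-1}\bC\big)\le\tfrac{d}{ds}\det(\bV+s\bC).
\]
Integrating over $0\le s\le1$ gives (ii).
\end{proof}

\begin{lemma}[{\cite[Theorem 1]{OFUL}}]\label{lem:sn}
Let $\bm v_t\in\mathbb{R}^d$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t$ be $\mathcal F_t$-measurable and $R$-sub-Gaussian given $\mathcal F_{t-1}$. Fix $\bW\succ0$ and $q\in(0,1)$, and put $\bW_t=\bW+\sum_{s\le t}\bm v_s\bm v_s^\top$. With probability at least $1-q$, for all $t\ge0$,
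\[
\Big\|\sum_{s\le t}\eta_s\bm v_s\Big\|_{\bW_t^{-1}}^2\le2R^2\ln\frac{\sqrt{\det\bW_t/\det\bW}}{q}.
\]
\end{lemma}

\subsection{SCFD under Federated Contextual Linear Bandits}
\begin{lemma}\label{lem:sketch}
\begin{enumerate}
\item[(i)] If the server has received the rounds $P$, then $\bE=\bG_P-\bQ$ satisfies
\begin{equation}\label{eq:inv}
0\preceq\bE\preceq\Delta\bI,\qquad \tr\bE\ge l\Delta .
\end{equation}
The same holds for each buffer, with $(\bQ_m^{loc},\rho_m)$ in place of $(\bQ,\Delta)$.
\item[(ii)] For every block, $\bU_j\preceq\bV_j^-$ and $\bV_j^-+\bC_j\preceq\bV_j^+$.
\item[(iii)] At all times $\Delta\le\lambda\varepsilon_l$.
\item[(iv)] $\Phi\le d\ln(1+z)$, and $\Phi\le d\ln(1+\varepsilon_l)+n\ln(1+z/n)$ for $n\in\{l,d\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A truncation at level $\sigma=\lambda_l(\bA)$ discards the matrix $\bA-\FD(\bA)$, whose eigenvalues are $\min\{\lambda_i(\bA),\sigma\}$. This matrix lies between $0$ and $\sigma\bI$ and has trace at least $l\sigma$. Now $\bE$ is the sum of the matrices discarded from the rounds $P$, locally or at the server, and $\Delta$ is the sum of their levels. The same is true of a buffer. This proves (i).

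The inequality $\FD(\bA)+\sigma\bI\succeq\bA$ in line 6 gives $\bV_j^+\succeq\bV_j^-+\bC_j$. So the server matrix never decreases, and $\bU_j$ is an earlier value of it. This proves (ii).

Since $\Delta$ never decreases, for the rest it suffices to consider the final state, where $P=[T]$. There $\bE\preceq\bG_{[T]}$, so $\lambda_i(\bE)\le\min\{\Delta,\lambda_i\}$. Hence $l\Delta\le\tr\bE\le k\Delta+\sum_{i>k}\lambda_i$ for every $k<l$, which is (iii).

By (i), $\tr\bQ+\Delta\le TL^2$, so $\bV^{fin}\preceq\lambda(1+z)\bI$. Also $\bV^{fin}/\lambda\preceq(1+\varepsilon_l)(\bI+\bQ/\lambda)$, and $\det(\bI+\bQ/\lambda)\le(1+z/n)^n$ by the AM--GM inequality, as $\rank\bQ\le n$. This proves (iv).
\end{proof}

At the end of a round, each buffer is empty or failed its most recent test in line 5. By Lemmas~\ref{lem:sketch}(i) and~\ref{lem:det}(i), the set $P$ of rounds then in the buffer of agent $m$ satisfies
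\begin{equation}\label{eq:silent}
\sum_{t\in P}\|\bx_t\|_{\bV_m^{-1}}^2=\tr(\bV_m^{-1}\bG_P)\le\frac{\det(\bV_m+\bQ_m^{loc}+\rho_m\bI)}{\det\bV_m}-1\le\alpha .
\end{equation}

\subsection{Analysis of Communication and Computation}
For each block, define
\[
a_j=\frac{\det(\bU_j+\bC_j)}{\det\bU_j}-1\ge0,\qquad p_j=\frac{\det\bU_j}{\det\bV_j^+}\in(0,1].
\]

\begin{lemma}[Two telescoping sums]\label{lem:key}
$\sum_jp_ja_j\le\Phi$ and $\sum_j(1-p_j)\le M\Phi$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:sketch}(ii) and~\ref{lem:det}(ii), together with $1-u\le\ln(1/u)$, give
\[
p_ja_j=\frac{\det(\bU_j+\bC_j)-\det\bU_j}{\det\bV_j^+}
\le\frac{\det\bV_j^+-\det\bV_j^-}{\det\bV_j^+}
\le\ln\frac{\det\bV_j^+}{\det\bV_j^-}.
\]
In the order of upload, the right sides telescope to $\Phi$.

Likewise $1-p_j\le\ln(\det\bV_j^+/\det\bU_j)$. The sender of block $j$ uses $\bV_j^+$ in its next block. So over the blocks of one agent these terms telescope to at most $\Phi$.
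\end{proof}

Each of the $B$ triggered uploads has $a_j>\alpha$. Therefore
\begin{equation}\label{eq:B}
B\le\sum_j\Big(1-p_j+\frac{p_ja_j}{\alpha}\Big)\le(M+1/\alpha)\Phi .
\end{equation}
Lemma~\ref{lem:sketch}(iv) with $n=d$ gives the bound on $B$ in Theorem~\ref{thm:main}. By Section~\ref{sec:cost}, the communication cost is $O(ldB)$ and the computation cost is $O(l^2dT)$.

\subsection{Proof of Lemma \ref{lem:conf}}
Put $\kappa=(1+z/\widetilde\alpha)^{d/2}$ and $\nu=R\sqrt{2\ln(\kappa/\delta)}$. Since $d\ge2$, we have
\[
\kappa\ge\frac{dz}{2\alpha},\qquad \nu\le R\sqrt{d\ln\frac{1+z/\widetilde\alpha}{\delta}} .
\]
Condition \eqref{eq:long} and $\ln(1+z)\ge z/(1+z)$ give $z>15$, so $d\ln(1+z)\ge3$. By \eqref{eq:B}, Lemma~\ref{lem:sketch}(iv) and \eqref{eq:long}, the number of blocks on every run is
\[
B+M\le\tfrac43(M+1/\alpha)\,d\ln(1+z)\le\frac{dz}{12\alpha}\le\frac\kappa6 .
\]

\emph{Total noise.} Apply Lemma~\ref{lem:sn} with $\bm v_t=\bx_t$, $\bW=\lambda\bI$ and $q=2\delta/3$. The square root of the determinant ratio is at most $(1+z/d)^{d/2}\le\frac23\kappa$, because $1+z/d\le\frac23(1+z)$. So with probability at least $1-2\delta/3$,
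\begin{equation}\label{eq:all}
\|\by_{[t]}\|_{(\lambda\bI+\bG_{[t]})^{-1}}\le\nu\qquad\text{for all }t\le T .
\end{equation}

\emph{Unsent noise.} Number the blocks in the order in which they open: $M$ open at time $0$, and one opens at each communication. Block $j$, if it exists, opens at a stopping time at which $\bU_j$ is known, and the event $\{t\in P_j\}$ is in $\mathcal F_{t-1}$. Conditionally on the history at that stopping time, apply Lemma~\ref{lem:sn} with $\bm v_t=\bx_t\mathbf 1\{t\in P_j\}$, $\bW=\alpha\bU_j$ and $q=2\delta/\kappa$. While the block is unsent, \eqref{eq:silent} and Lemma~\ref{lem:det}(i) bound the determinant ratio by $e<4$. Take a union bound over $j\le\kappa/6$. With probability at least $1-\delta/3$, at the end of every round, the set $P$ of unsent rounds of every agent $m$ satisfies
\begin{equation}\label{eq:loc}
\|\by_P\|_{(\alpha\bV_m+\bG_P)^{-1}}\le\nu .
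\end{equation}

\emph{The server's estimate.} Assume \eqref{eq:all} and \eqref{eq:loc}. At the end of round $t$, let $K$ be the set of uploaded rounds. For each of the $M$ unsent sets $P$, \eqref{eq:silent} and Lemma~\ref{lem:det}(i) give $\bG_P\preceq\alpha\bV_m\preceq\alpha\bV$. Also $\lambda\bI+\bG_K\preceq\bV$ by \eqref{eq:inv}. Hence
\[
\lambda\bI+\bG_{[t]}\preceq(1+M\alpha)\bV,\qquad \alpha\bV_m+\bG_P\preceq2\alpha\bV .
\]
Since $\by_K$ is $\by_{[t]}$ minus the $M$ vectors $\by_P$, the triangle inequality gives $\|\by_K\|_{\bV^{-1}}\le\widetilde M\nu$.

Finally, $\bV(\hat\bth-\bth^*)=\by_K-(\bV-\bG_K)\bth^*$, and \eqref{eq:inv} gives $0\preceq\bV-\bG_K\preceq(\lambda+\Delta)\bI\preceq\bV$. Therefore
\[
\|\hat\bth-\bth^*\|_{\bV}\le\widetilde M\nu+\sqrt{\lambda+\Delta}\,S\le\beta(\Delta).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Only the regret bound remains. Put $\Gamma=l\ln(1+z/l)+d\ln(1+\varepsilon_l)$. The second term of the claimed bound equals $4\bar\beta\sqrt{(1+M\alpha)T\Gamma}$.

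Suppose first that \eqref{eq:long} fails. As $\Gamma\ge\ln(1+z)$ and $\bar\beta\ge2\sqrt\lambda S$,
\begin{equation}\label{eq:trivial}
\Reg(T)\le2SLT=2\sqrt\lambda S\sqrt{Tz}\le4\bar\beta\sqrt{(1+M\alpha)T\Gamma}.
\end{equation}

Otherwise, work on the event of Lemma~\ref{lem:conf}. Every agent holds a past server state, and its radius is at most $\bar\beta$ by Lemma~\ref{lem:sketch}(iii). For $t\in P_j$, with $m=m_t$, the choice in line 3 gives
\[
\max_{\bx\in D_t}\langle\bx,\bth^*\rangle
\le\langle\bx_t,\hat\bth_m\rangle+\beta(\Delta_m)\|\bx_t\|_{\bU_j^{-1}}
\le\langle\bx_t,\bth^*\rangle+2\bar\beta\|\bx_t\|_{\bU_j^{-1}} .
\]
The sum of $\|\bx_t\|^2_{\bU_j^{-1}}$ over $P_j$ is at most $\tr(\bU_j^{-1}\bC_j)\le a_j$. Without the last round of the block it is at most $\alpha$, by \eqref{eq:silent}, and that last round has regret at most $2SL$. By Cauchy--Schwarz, the regret $\Reg_j$ of block $j$ thus satisfies both
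\[
\Reg_j\le2\bar\beta\sqrt{|P_j|\,a_j}
\qquad\text{and}\qquad
\Reg_j\le2SL+2\bar\beta\sqrt{|P_j|\,\alpha}.
\]
Average these with weights $p_j$ and $1-p_j$. Concavity of the square root gives
\[
\Reg_j\le2SL(1-p_j)+2\bar\beta\sqrt{|P_j|\big(p_ja_j+\alpha(1-p_j)\big)} .
\]
Sum over $j$, using $\sum_j|P_j|=T$, Cauchy--Schwarz and Lemma~\ref{lem:key}:
\begin{equation}\label{eq:final}
\Reg(T)\le2SLM\Phi+2\bar\beta\sqrt{(1+M\alpha)T\Phi}.
\end{equation}
By Lemma~\ref{lem:sketch}(iv), we may replace $\Phi$ by $d\ln(1+z)$ in the first term and by $\Gamma$ in the second. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
If \eqref{eq:long} fails, \eqref{eq:trivial} also holds with $\Gamma'$. If \eqref{eq:long} holds and $d\le3l$, use \eqref{eq:final} and $\Phi\le\Gamma\le\Gamma'$. In the remaining case we take the determinants on subspaces.

For block $j$, choose a subspace $\mathcal W_j$ of dimension $3l$ containing the ranges of the three sketches in $\bU_j$, $\bV_j^-$ and $\bC_j$. It also contains the range of the sketch in $\bV_j^+$, so all four matrices preserve it. Define $a_j'$ and $p_j'$ like $a_j$ and $p_j$, using the restrictions of these matrices to $\mathcal W_j$.

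The restrictions satisfy Lemma~\ref{lem:sketch}(ii). The restricted determinant of a server matrix is $\det\bV/(\lambda+\Delta)^{d-3l}$, which does not depend on the subspace. So both sums in the proof of Lemma~\ref{lem:key} still telescope. That lemma therefore holds for $a_j'$ and $p_j'$, with $\Phi$ replaced by
\[
\Phi'=3l\ln(1+\Delta/\lambda)+\ln\det\big(\bI+\bQ/(\lambda+\Delta)\big)\le\Gamma',
\]
where $(\bQ,\Delta)$ is the final server state.

To repeat the derivation of \eqref{eq:final}, it remains to check that $\tr(\bU_j^{-1}\bG_{P_j})\le a_j'$. Write $\bC_j=\bQ^{loc}+\rho\bI$, and let $\mu$ be the smallest eigenvalue of $\bU_j$. Each local truncation acts on a matrix of rank at most $l$, so the positive semidefinite matrix $\bG_{P_j}-\bQ^{loc}$ has trace exactly $l\rho$. The eigenvalue $\mu$ has multiplicity at least $2l$ on $\mathcal W_j$. With Lemma~\ref{lem:det}(i), this gives
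\[
\tr(\bU_j^{-1}\bG_{P_j})\le\tr(\bU_j^{-1}\bQ^{loc})+\frac{l\rho}{\mu}\le\tr\big((\bU_j^{-1}\bC_j)|_{\mathcal W_j}\big)\le a_j' .
\]
Hence \eqref{eq:final} holds with $\Phi'$ in place of $\Phi$. \qed

\end{document}
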